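# Crossing the bridge without building it: Exact sampling and linear-time estimation for entropic optimal transport

Claude

*Autonomous unpublished manuscript*

## Abstract

You have two buttons. One prints a sample from $\mu$, the other a sample from $\nu$, and you are told nothing else about either. You would like pairs from their entropic optimal coupling, the Schrödinger bridge. The usual advice is to press each button $n$ times, run Sinkhorn's algorithm on an $n\times n$ matrix, and put up with an error that decays polynomially in $n$. You can do without the matrix and without the error. For any cost with range $\Delta$ and any regularization $\eta$, DrawBridge returns an *exact* sample in expected time $O(e^{O(\Delta/\eta)})$, whatever the dimension and the marginals. Under a hard deadline, it reaches total variation error $\varepsilon$ in time proportional to $\log(1/\varepsilon)$. It also estimates the transport value and the potentials without bias in time proportional to $1/\varepsilon^2$, where the plug-in method takes $1/\varepsilon^4$. Both rates are optimal, and no exact sampler avoids the exponential factor.

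## 1 Introduction

Let $\mu,\nu$ be probability measures on measurable spaces $\mathcal X,\mathcal Y$, let $c:\mathcal X\times\mathcal Y\to[0,\Delta]$ be measurable, and let $\eta>0$. *Entropic optimal transport* is the problem
$$\mathrm{OT}(\mu,\nu)=\min_{\pi'}\ \int c\,d\pi'+\eta\,\mathrm{KL}(\pi'\,\|\,\mu\otimes\nu),$$
where $\pi'$ ranges over the couplings of $\mu$ and $\nu$. Its minimizer $\pi$ is called the entropic plan, or static Schrödinger bridge. Since Cuturi (2013), the value has become a standard loss between distributions, and the plan a standard way to pair data.

In learning, $\mu$ and $\nu$ are known only through samples. We therefore assume an *oracle* that draws from either marginal and evaluates $c$. *Running time* counts oracle calls, uniform random numbers and elementary operations on reals. Throughout,
$$\kappa=\max\{2,e^{\Delta/\eta}\},$$
and the constants hidden in our theorems are universal.

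The statistical side of this problem is well understood: for fixed $\kappa$, of order $1/\varepsilon^2$ samples give accuracy $\varepsilon$ in any dimension. However, Sinkhorn's algorithm takes time quadratic in the sample size, and it returns the plan of the sample instead of $\pi$. This leaves two questions. Can the running time be as small as the sample size, in every dimension? Can one sample from $\pi$ itself, or at least avoid paying a power of $1/\varepsilon$? We answer yes to both.

### 1.1 Related work

Mena and Niles-Weed (2019) proved an $n^{-1/2}$ rate and a central limit theorem for the plug-in value. Rigollet and Stromme (2025) obtained dimension-free parametric rates for the value, the map and the coupling density, with constants exponential in $1/\eta$. Gonzalez and Mena (2026) treat a discrete and a subgaussian marginal. Computing a plug-in estimator of accuracy $\varepsilon$ takes of order $1/\varepsilon^4$ cost evaluations. For the value, whose bias is $O(1/n)$, averaging minibatches lowers this to $1/\varepsilon^3$.

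Several methods attack the quadratic time. The Nyström method of Altschuler et al. (2019) is nearly linear in fixed dimension, but its rank grows exponentially with the intrinsic dimension. The random features of Scetbon and Cuturi (2020) come with a rank bound of order $1/\varepsilon^2$. The streaming methods of Genevay et al. (2016) and Mensch and Peyré (2020) use our oracle, but for continuous marginals each step revisits the earlier samples.

Pavon et al. (2021) study the problem of obtaining the bridge from samples. Known approximations include minibatch plans (Fatras et al., 2020), random permutations (Harchaoui et al., 2024) and plug-in bridges (Pooladian and Niles-Weed, 2024). All are biased. To our knowledge, every earlier guarantee for sampling with general marginals takes time at least polynomial in $1/\varepsilon$.

Controlling bias separately from variance underlies multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015) and the recursive planner of Grill et al. (2016). The scheme of Szpruch and Tse (2021) for smooth functionals of a measure can be expected to estimate $\mathrm{OT}$ in time $1/\varepsilon^2$ up to logarithms. Its corrections are signed, so it does not produce samples. Bernoulli factories do produce exact samples (Nacu and Peres, 2005; Paes Leme and Schneider, 2023), but these general theorems concern finitely many unknown probabilities and give no bound uniform in their number.

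We use several classical devices:

- contraction of Sinkhorn's map in Hilbert's metric (Franklin and Lorenz, 1989; Chen et al., 2016);
- regeneration (Nummelin, 1978) and read-once coupling from the past (Wilson, 2000);
- the ancestral selection graph (Krone and Neuhauser, 1997);
- retrospective simulation (Beskos and Roberts, 2005);
- unbiased estimation of a logarithm by inverse binomial sampling (DeGroot, 1959).

### 1.2 Our contributions

Our results assume nothing about the marginals, and only boundedness of the cost.

**Sampling.** DrawBridge samples exactly from $\pi(\cdot\mid x)$, for any $x$, in expected time $\kappa^{O(1)}$. Every exact sampler needs $\Omega(\kappa)$ samples. With a deterministic time limit, the complexity of reaching a small total variation error $\varepsilon$ is $\kappa^{\Theta(1)}\log(1/\varepsilon)$.

**Estimation.** The value, the potentials and integrals against $\pi$ have unbiased estimators of accuracy $\varepsilon$ whose expected time is proportional to $1/\varepsilon^2$. This matches the statistical lower bound, with no logarithmic loss.

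## 2 The algorithm

**The objective.** Put $K=e^{-c/\eta}\in[1/\kappa,1]$ and $\lambda=1-1/\kappa$. We write $K(z,v)$ regardless of which argument lies in $\mathcal X$. Let $\gamma$ be a probability measure on one of the two spaces, and let $\tau\in\{\mu,\nu\}$ be the marginal on the other. Define
$$K\gamma(z)=\int K(z,v)\,\gamma(dv),\qquad Q_\gamma(z,dv)=\frac{K(z,v)\,\gamma(dv)}{K\gamma(z)},\qquad S(\gamma)(dz)\propto\frac{\tau(dz)}{K\gamma(z)} .$$
The map $S$ is half a Sinkhorn step. The density of the probability measure $S(\gamma)$ with respect to $\tau$ lies in $[1/\kappa,\kappa]$.

As we recall in Appendix A, there is a unique pair $\alpha_\star$ on $\mathcal X$ and $\beta_\star$ on $\mathcal Y$ with $\beta_\star=S(\alpha_\star)$ and $\alpha_\star=S(\beta_\star)$. Define the *potentials* $f=-\eta\log K\beta_\star$ and $g=-\eta\log K\alpha_\star$, and let $Z=\iint K\,d\alpha_\star d\beta_\star$. Then
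$$\pi(dx,dy)=\mu(dx)\,Q_{\beta_\star}(x,dy),\qquad \mathrm{OT}=\eta\log Z+\int f\,d\mu+\int g\,d\nu. \tag{1}$$
Our task is therefore to sample from $\beta_\star$.

### 2.1 Description of the algorithm

**Lists.** To build a *list from $\gamma$*, draw independent uniforms $U_1,U_2,\dots$ on $[0,1]$ up to the first index $G$ with $U_G\le1/\kappa$. Then draw independent entries $V_1,\dots,V_G$ from $\gamma$. The mean length is $\kappa$. A *long list* is a list conditioned on $G\ge2$. It is built by taking $U_1$ uniform on $(1/\kappa,1]$, and has mean length $1+\kappa$.

We use a list in two ways.

- The *match* of a point $z$ is the first entry $V_I$ with $U_I\le K(z,V_I)$. It exists because $K\ge1/\kappa$.
- To *scan* the list, draw $z\sim\tau$. For $i=1,\dots,G-1$, replace $z$ by a fresh draw from $\tau$ if $U_i\le K(z,V_i)$. Return $z$.

**Lemma 1.** *For a list from $\gamma$:*

1. *The match of $z$ has law $Q_\gamma(z,\cdot)$. It is the last entry with probability $1/(\kappa K\gamma(z))$.*
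2. *The scan returns a point with law $S(\gamma)$.*
3. *If $\widetilde Q_\gamma(z,\cdot)$ is the law of the match in a long list, then $Q_\gamma(z,\cdot)=\gamma/\kappa+\lambda\widetilde Q_\gamma(z,\cdot)$.*

**The warm start.** Set
$$N=1+\lceil6\kappa\log\kappa\rceil,\qquad m=\lceil144\kappa^{12}\rceil,\qquad n_0=\lceil100\kappa^{20}\rceil.$$
Let $\alpha^{(0)}$ be the point mass at a draw from $\mu$. For $j=1,\dots,N$, let $\alpha^{(j)}$ be the empirical measure of $n_0$ independent draws from $S(S(\alpha^{(j-1)}))$, obtained by nested scans. Store $\alpha_0=\alpha^{(N)}$.

**The path.** We join the exact Sinkhorn iterates started from $\alpha_0$ by a continuous path. Put $\alpha_1=S(S(\alpha_0))$ and
$$\alpha_t=(1-t)\alpha_0+t\alpha_1\ \ (0\le t\le1),\qquad \beta_t=S(\alpha_t),\qquad \alpha_{t+1}=S(\beta_t)\ \ (t\ge0).$$
Set $\beta_\infty=\beta_\star$. For $s\le1$, nested scans give *direct draws* from $\alpha_s$ and $\beta_s$, in expected time $O(\kappa^2)$ and $O(\kappa^3)$. Larger indices use the recursion below. All calls use fresh randomness.

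> **Algorithm 1: Flag$(s,y)$**, for $s\in[0,1)$
>
> 1. Draw $X_1,\dots,X_m\sim\alpha_0$ and $X_1',\dots,X_m'\sim\alpha_1$. Set $D=\frac1m\sum_i\big(K(X_i,y)-K(X_i',y)\big)$.
> 2. Build a list from $\alpha_s$. If the match of $y$ is its last entry, return $\operatorname{sign}(D)$ with probability $|D|$.
> 3. In all other cases return $0$.

> **Algorithm 2: Draw$(t)$**, for $t\in[0,\infty]$
>
> Let $Y$ be a direct draw from $\beta_{\min(t,1)}$.
>
> Generate a Poisson process on $[1,\infty)$ with intensity $2\kappa\lambda^{2\lfloor u\rfloor-1}$. For each of its points $u<t$, in increasing order:
>
> 1. Set $s=u-\lfloor u\rfloor$ and choose a fair sign $\sigma$.
> 2. Build a list $\mathcal L$ from $\beta_s$ by direct draws. Attach Flag$(s,V)$ to each entry $V$.
> 3. If no flag equals $\sigma$, move on to the next point $u$.
> 4. Set $Y'\gets$ Draw$(u)$. Set $z\gets Y'$ if $\sigma=+1$, and $z\gets Y$ otherwise.
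> 5. For each of the $2\lfloor u\rfloor-1$ measures $\gamma=\alpha_u,\beta_{u-1},\alpha_{u-1},\dots,\beta_{s+1},\alpha_{s+1}$ in turn, replace $z$ by its match in a fresh long list from $\gamma$. An entry from $\beta_v$ is a call to Draw$(v)$. An entry from $\alpha_v$ is the scan of a list whose entries are calls to Draw$(v-1)$.
> 6. If the match of $z$ in $\mathcal L$ has flag $\sigma$, set $Y\gets Y'$.
>
> Return $Y$.

> **Algorithm 3: DrawBridge$(x)$**
>
> Compute the warm start, unless it is already stored. Build a list whose entries are calls to Draw$(\infty)$, and return the match of $x$.

## 3 Key ideas

### 3.1 The warm start affects only the running time

A finite sample gives an approximate solution, and any method that samples from that solution inherits its error. We use it only as the origin of a path that ends at the true solution. Sampling noise changes the path, but not its endpoint. Likewise, $D$ is unbiased for every $m$, and averaging serves only to make flags rare. We never have to certify that the warm start is good, since a bad one merely takes longer.

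### 3.2 A correction is a walk

Nested scans would sample the $k$-th iterate exactly, but in time of order $\kappa^{2k}$. We simulate the *change* along the path instead. The derivative of $S$ is, up to sign, a Markov kernel. The change at step $k$ is therefore the initial residual, read at the end of a walk of length $2k$.

Each step of this walk forgets its starting point with probability $1/\kappa$. A walk that has forgotten contributes only a constant, which normalization removes. So step $k$ needs corrections at a rate proportional to $\lambda^{2k}$, and the whole infinite path needs finitely many.

### 3.3 Looking at the end of the walk first

A walk makes many recursive calls. However, it must end in the list $\mathcal L$, which we can build without recursion and before the walk starts. If $\mathcal L$ has no suitable flag, the walk cannot affect the output and we skip it. After a good warm start, almost all walks are skipped and the recursion dies out quickly.

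## 4 DrawBridge is exact and dimension-free: correctness and complexity

### 4.1 Sampling

**Theorem 1.** *For every $n_0\ge1$, every outcome of the warm start and every $x$, DrawBridge$(x)$ terminates almost surely, and its output has law $\pi(\cdot\mid x):=Q_{\beta_\star}(x,\cdot)$.*

In particular, applying it to independent draws from $\mu$ gives i.i.d. pairs from $\pi$, even though they share a warm start.

**Theorem 2.** *The expected time to produce $M$ such pairs is $O(\kappa^{23}\log\kappa+\kappa^{18}M)$.*

**Theorem 3.** *For $\varepsilon\in(0,1/2)$, a version of DrawBridge always stops within time $\kappa^{O(1)}\log(1/\varepsilon)$, and its output law is within $\varepsilon$ of $\pi(\cdot\mid x)$ in total variation.*

**Remark 1.** For $c(x,y)=\|x-y\|^2/2$ on bounded subsets of $\mathbb R^d$, joining a pair from $\pi$ by a Brownian bridge with diffusivity $\eta$ gives the dynamic Schrödinger bridge (Léonard, 2014). Its values at any finite set of times can thus be sampled exactly as well.

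### 4.2 Estimation

**Theorem 4.** *Each of $\mathrm{OT}(\mu,\nu)$, $f(x)$ and $g(y)$ has an unbiased estimator with variance at most $\varepsilon^2$ and expected running time*
$$O\big(\kappa^{23}\log\kappa+\kappa^{19}(\Delta+\eta)^2/\varepsilon^2\big).$$
*For a function $h$ with $|h|\le1$ that can be evaluated in unit time, the same holds for $\int h\,d\pi$, with expected time $O(\kappa^{23}\log\kappa+\kappa^{18}/\varepsilon^2)$.*

**Remark 2.** Fix $\Delta$ and $\eta$, and apply Theorem 4 to the empirical measures of two data sets of size $n$. In expected time $O(n)$, it reproduces their Sinkhorn value to accuracy $n^{-1/2}$. In time $O(n\omega_n)$, for any $\omega_n\to\infty$, the error is $o(n^{-1/2})$. The output then inherits every $\sqrt n$-limit theorem of the plug-in value.

### 4.3 Lower bounds

**Theorem 5.** *Let $\kappa=e^{\Delta/\eta}\ge2$. The following hold already for $\mathcal X=\mathcal Y=\{0,1\}$.*

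1. *An algorithm that samples exactly from $\pi$ on all instances uses, on some instance, at least $(\kappa+1)/4$ draws in expectation.*
2. *There is a universal $\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0\kappa^{-5}$ and an algorithm samples within total variation $\varepsilon$ of $\pi$ on all instances using at most $n$ draws, then $n=\Omega(\kappa\log(1/\varepsilon))$.*
3. *As $\varepsilon\to0$, mean squared error $\varepsilon^2$ requires $\Omega(\Delta^2/\varepsilon^2)$ expected draws for $\mathrm{OT}$, and $\Omega(\eta^2\kappa^2/\varepsilon^2)$ for $g(1)-g(0)$.*

## 5 Discussion

### 5.1 What exactness means

DrawBridge selects among points supplied by the oracle, and each output consumes fresh draws. It does not learn $\pi$ from a fixed data set, so it does not conflict with statistical lower bounds. The random running time is essential, since by Theorem 5 no bounded number of draws gives an exact sample.

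One consequence concerns training. Whenever the envelope formula $\nabla_\vartheta\mathrm{OT}=\int\nabla_\vartheta c_\vartheta\,d\pi$ applies, one exact pair gives an unbiased stochastic gradient of the population loss.

### 5.2 What remains open

The dependence on $\varepsilon$ is optimal, but the powers of $\kappa$ in our upper and lower bounds are far apart, and the stated parameters are not practical. For estimating the value alone, we have not shown that a power of $\kappa$ is necessary. Unbounded costs are not covered.

## A Notation and basic facts

We write $\gamma(\psi)=\int\psi\,d\gamma$ and $\operatorname{osc}\psi=\sup\psi-\inf\psi$. For measures produced by $S$, we use the everywhere-defined densities in the definition of $S$.

**Proof of Lemma 1.** View the list as the beginning of an infinite i.i.d. sequence $(U_i,V_i)$. Finding the match is rejection sampling with proposal $\gamma$ and acceptance probability $K(z,\cdot)$, so the match has law $Q_\gamma(z,\cdot)$. A trial is accepted with probability $K\gamma(z)$, and the event $U_i\le1/\kappa$ implies acceptance. Hence $\mathbb P[U_I\le1/\kappa]=1/(\kappa K\gamma(z))$, and this is the event $I=G$.

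A scan consists of independent rounds. Each round draws $z\sim\tau$ and runs until $z$ is matched. It is the last round with probability $1/(\kappa K\gamma(z))$. This is rejection sampling from $S(\gamma)$.

Finally, $G=1$ has probability $1/\kappa$, and on this event the match is $V_1\sim\gamma$. ∎

A curve $(\gamma_t)$ has *fitness* $(\psi_t)$ if its density, with respect to the marginal on its space, is proportional to $e^{\ell_t}$ with $\ell_t=\ell_{t_0}+\int_{t_0}^t\psi_u\,du$. Here $\ell_{t_0}$ and $\psi$ are bounded and jointly measurable. Adding a function of $t$ alone to $\psi_t$ leaves the curve unchanged. Differentiating the normalized density gives
$$\gamma_t=\gamma_{t_0}+\int_{t_0}^t\big(\psi_u-\gamma_u(\psi_u)\big)\gamma_u\,du. \tag{2}$$

**Lemma 2.** *If $(\gamma_t)$ has fitness $\psi_t$, then $(S(\gamma_t))$ has fitness $-Q_{\gamma_t}\psi_t$. It also has fitness $-\lambda\widetilde Q_{\gamma_t}\psi_t$.*

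*Proof.* Up to a constant, the log-density of $S(\gamma_t)$ at $z$ is $-\log\int K(z,\cdot)e^{\ell_t}$, where the integral is against the marginal. Its derivative in $t$ is $-Q_{\gamma_t}\psi_t(z)$. By Lemma 1(3), this differs from $-\lambda\widetilde Q_{\gamma_t}\psi_t(z)$ by a quantity independent of $z$. ∎

Let $d(\gamma,\gamma')$ be the oscillation of the log-ratio of the two densities, which is Hilbert's metric. Join $\gamma$ to $\gamma'$ by the curve whose fitness is this log-ratio. Markov kernels do not increase oscillation, so Lemma 2 gives the first inequality in
$$d(S\gamma,S\gamma')\le\lambda\,d(\gamma,\gamma'),\qquad \mathrm{TV}(\gamma,\gamma')\le d(\gamma,\gamma'). \tag{3}$$
The second holds because the density ratio is at least $e^{-d(\gamma,\gamma')}$. Any two outputs of $S$ on the same space are at distance at most $2\log\kappa$.

Bounded measurable functions modulo constants are complete under $\operatorname{osc}$. So $(\alpha_\star,\beta_\star)$ exists and is unique, and $\beta_t\to\beta_\star$ in total variation.

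To check (1), note that $\pi=K\,\alpha_\star\otimes\beta_\star/Z$ has marginals proportional to $\mu$ and $\nu$, hence equal to them. Thus $\alpha_\star=Z\mu/K\beta_\star$ and $\beta_\star=Z\nu/K\alpha_\star$, so $\pi$ has density $Ze^{(f+g-c)/\eta}$ with respect to $\mu\otimes\nu$. The objective at any coupling $\pi'$ therefore equals
$$\eta\,\mathrm{KL}(\pi'\|\pi)+\eta\log Z+\mu(f)+\nu(g),$$
which proves (1).

Finally, define the residual and its size,
$$r=K\alpha_0-K\alpha_1,\qquad \theta=m^{-1/2}+\sup_{s\in[0,1]}\beta_s(|r|).$$
Let $p_s^\pm(y)$ be the probability that Flag$(s,y)$ returns $\pm1$. The variable $D\in[-1,1]$ has mean $r(y)$ and variance at most $1/m$. By Lemma 1(1),
$$\kappa(p_s^+-p_s^-)=\frac r{K\alpha_s},\qquad \beta_s(p_s^++p_s^-)\le\theta. \tag{4}$$

In Appendices B and C, the warm start is fixed and arbitrary.

## B Size of the recursion

The *children* of a call to Draw are the calls it makes in steps 4 and 5. Their number and arguments depend only on the Poisson points, steps 1–3, and the list lengths. None of these depends on what the children return. The calls therefore form a branching process, in which the subtrees of the children are conditionally independent given their arguments.

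Define the *local time* of a call by charging a sufficiently large constant for the call itself and for each Poisson point, list entry, draw in Flag and child that it generates. This bounds its work outside its children, and it too does not depend on what they return.

**Lemma 3.** *For every $t\in[0,\infty]$, a call to Draw$(t)$ has expected local time $O(\kappa^{17})$. Its expected number of descendants in generation $j$ is at most $(2\kappa^6\theta)^j/j!$. Hence it terminates almost surely, in expected time $O(\kappa^{17}e^{2\kappa^6\theta})$.*

*Proof.* The expected number of Poisson points is
$$\sum_{k\ge1}2\kappa\lambda^{2k-1}=\frac{2\kappa^2\lambda}{1+\lambda}\le\kappa^2.$$
They can be generated in order, in constant time each, by inverting the cumulative intensity. Each point creates a list with $\kappa$ entries on average. An entry and its flag take expected time $O(\kappa^3+m\kappa^2)=O(\kappa^{14})$. So steps 1–3 take expected time $O(\kappa^{17})$ in total.

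Consider a point $u$ with $\lfloor u\rfloor=k$. By (4) and a union bound over $\mathcal L$, it passes step 3 with probability at most $\kappa\theta$. If it passes, the expected number of children it creates is
$$1+k\kappa(1+\kappa)+(k-1)(1+\kappa)\le3\kappa^2k,$$
and its further local time is proportional to their number. We also have
$$\sum_{k\ge1}k\lambda^{2k-1}=\frac{\lambda}{(1-\lambda^2)^2}\le\frac{\kappa^2}4.$$
So steps 4–6 add $O(\kappa^5)$ expected local time, even if every point passes.

Put $\omega(u)=6\kappa^4\theta\lfloor u\rfloor\lambda^{2\lfloor u\rfloor-1}$ and $W(t)=\int_1^t\omega$, with $W(t)=0$ for $t\le1$. Then $W(\infty)\le2\kappa^6\theta$. Children created at $u$ have arguments at most $u$. By induction on $j$, the expected size of generation $j$ is at most
$$\int_1^t\omega(u)\frac{W(u)^{j-1}}{(j-1)!}\,du=\frac{W(t)^j}{j!}.$$
Summing over $j$ finishes the proof. ∎

## C Exactness

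**Lemma 4.** *If every child Draw$(v)$ is replaced by an independent exact draw from $\beta_v$, then Draw$(t)$ returns a point with law $\beta_t$.*

*Proof.* For $t\le1$ this is Lemma 1(2). For $t>1$, we compare the motion of $\beta_u$ with that of the law of $Y$.

*The path.* On $[0,1]$, the log-density of $\beta_s$ is $-\log K\alpha_s$ up to a constant. Its fitness is therefore $r/K\alpha_s$, which equals $\kappa(p_s^+-p_s^-)$ by (4). For $u=k+s$ with integer $k\ge1$ and $s\in[0,1)$, define
$$q_u^\pm=\widetilde Q_{\alpha_u}\widetilde Q_{\beta_{u-1}}\cdots\widetilde Q_{\alpha_{s+1}}\,Q_{\beta_s}\,p_s^\pm,$$
with $2k-1$ factors $\widetilde Q$. We have $\beta_u=S^{2k}(\beta_s)$. Apply Lemma 2 once in its first form, and then $2k-1$ times in its second form. The signs cancel, and $(\beta_u)_{u\ge1}$ has fitness
$$\psi_u=\kappa\lambda^{2k-1}(q_u^+-q_u^-). \tag{5}$$

*The algorithm.* Deleting step 3 does not change the law of the output, because step 6 does nothing when no flag equals $\sigma$. Without step 3, the walk in step 5 is independent of $\mathcal L$ and its flags. By Lemma 1, a walk started at $z$ then leads to a replacement in step 6 with probability $q_u^\sigma(z)$.

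A Poisson point at $u$ thus applies the following Markov kernel $P_u$ to $Y$: draw $Y'\sim\beta_u$, and move to it with probability $\frac12\big(q_u^+(Y')+q_u^-(Y)\big)$. Subtracting outflow from inflow gives
$$\beta_uP_u-\beta_u=\tfrac12\big(q_u^++\beta_u(q_u^-)\big)\beta_u-\tfrac12\big(\beta_u(q_u^+)+q_u^-\big)\beta_u .$$
By (5), this measure times the intensity $2\kappa\lambda^{2k-1}$ equals $(\psi_u-\beta_u(\psi_u))\beta_u$. So by (2), $\beta_t$ solves
$$\zeta_t=\beta_1+\int_1^t2\kappa\lambda^{2\lfloor u\rfloor-1}(\zeta_uP_u-\zeta_u)\,du .$$
This is also the forward equation for the law of $Y$ after the points before $t$ have been processed. It is linear with bounded rates, so Grönwall's inequality in total variation shows that the two solutions agree. This proves the lemma for finite $t$.

There are almost surely finitely many Poisson points, so $Y$ is eventually constant. Since $\beta_t\to\beta_\star$, the case $t=\infty$ follows. ∎

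### C.1 Proof of Theorem 1

Let Draw$_j(t)$ be the procedure in which all calls of generation $j$ are replaced by exact draws. By Lemma 4 and induction on $j$, its output has law $\beta_t$ for every $t$.

With shared randomness, Draw$_j(t)$ and Draw$(t)$ agree unless generation $j$ is nonempty. By Lemma 3, this has probability at most $(2\kappa^6\theta)^j/j!$, which tends to $0$. Hence Draw$(\infty)$ has law $\beta_\star$, and Lemma 1(1) completes the proof. ∎

## D Running time

**Lemma 5.** *For every $n_0\ge1$, the warm start satisfies*
$$2\kappa^6\theta\le\frac13+\frac{10\kappa^{10}}{\sqrt{n_0}}\,\xi,$$
*where $\xi\ge0$ and $\mathbb E e^{a\xi}\le e^{a+a^2/8}$ for all $a\ge0$.*

*Proof.* Write
$$\bar\alpha^{(j)}=S^2(\alpha^{(j-1)}),\qquad \delta_j=\nu\big(|K\alpha^{(j)}-K\bar\alpha^{(j)}|\big),\qquad d_j=d(\bar\alpha^{(j)},\alpha_\star).$$
Given the earlier rounds, $\delta_j$ has mean at most $n_0^{-1/2}$, and changing one draw changes it by at most $1/n_0$. The bounded differences inequality gives
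$$\mathbb E e^{a\sqrt{n_0}\,\delta_j}\le e^{a+a^2/8}. \tag{6}$$

The functions $b=1/K\alpha^{(j)}$ and $\bar b=1/K\bar\alpha^{(j)}$ take values in $[1,\kappa]$, and $\nu(|b-\bar b|)\le\kappa^2\delta_j$. For every $x$, the integrals $\nu(K(x,\cdot)b)$ and $\nu(K(x,\cdot)\bar b)$ are at least $1/\kappa$ and differ by at most $\kappa^2\delta_j$. Their logarithms thus differ by at most $\kappa^3\delta_j$, so
$$d\big(S^2\alpha^{(j)},S^2\bar\alpha^{(j)}\big)\le2\kappa^3\delta_j.$$
Together with (3), this gives
$$d_{j+1}\le\lambda^2d_j+2\kappa^3\delta_j,\qquad d_1\le2\log\kappa .$$

Recall that $\alpha_0=\alpha^{(N)}$, $\alpha_1=\bar\alpha^{(N+1)}$ and $\beta_s\le\kappa\nu$. Using (3) and unrolling the recursion,
$$\beta_s(|r|)\le\kappa\delta_N+d_N+d_{N+1}\le4\lambda^{2(N-1)}\log\kappa+\sum_{j\le N}w_j\delta_j .$$
The weights $w_j\ge0$ are deterministic, and their sum is at most $\kappa+4\kappa^3/(1-\lambda^2)\le5\kappa^4$.

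The first term on the right is at most $4\kappa^{-12}\log\kappa\le\kappa^{-6}/12$. Also $m^{-1/2}\le\kappa^{-6}/12$. Take $\xi=\sqrt{n_0}\sum_jw_j\delta_j/\sum_jw_j$. Its moment bound follows from (6) and convexity. ∎

### D.1 Proof of Theorem 2

The warm start takes expected time $O(Nn_0\kappa^2)=O(\kappa^{23}\log\kappa)$. By Lemma 5 and the choice of $n_0$, we have $\mathbb Ee^{2\kappa^6\theta}\le\mathbb Ee^{1/3+\xi}=O(1)$. By Lemma 3, Draw$(\infty)$ then takes expected time $O(\kappa^{17})$. Each pair uses $\kappa$ such calls on average. ∎

### D.2 Proof of Theorem 3

Call a nonnegative random variable $T$ *$P$-light* if $\mathbb Ee^{T/P}\le e$. We use three elementary facts, for $P,P'\ge1$.

- A Poisson or geometric variable with mean at most $P$ is $O(P)$-light.
- The sum of a $P$-light and a $P'$-light variable is $(P+P')$-light, by convexity.
- A sum of a $P$-light number of $P'$-light terms, independent of each other and of their number, is $PP'$-light, by Jensen's inequality.

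Bound the local time $C$ of a call by taking $t=\infty$ and letting every point pass step 3. Given their number, the unordered Poisson points are i.i.d., and $\lfloor u\rfloor$ is geometric with mean at most $\kappa$. The bound is thus a nest of sums of fixed depth, whose numbers of terms are Poisson, geometric or at most $2m$. Hence $C$ is $P$-light for some $P=\kappa^{O(1)}$, uniformly in $t$ and in the warm start.

Now take $n_0$ to be a large constant times $\kappa^{20}\log(1/\varepsilon)$. By Lemma 5 and Chernoff's bound, $2\kappa^6\theta\le1/2$ except with probability $\varepsilon/3$. Condition on such a warm start. The number $B$ of children of a call satisfies $B\le C$, and $\mathbb EB\le1/2$ by Lemma 3.

Put $a=1/(48P^2)$, $b=a/(4P)$ and $V=bC+aB$, so that $V\le2aC$. Lightness gives $\mathbb EC\le P$ and $\mathbb E[C^2e^{C/(2P)}]\le6P^2$. Therefore
$$\mathbb Ee^V\le1+\mathbb EV+\tfrac12\mathbb E[V^2e^V]\le1+\frac a4+\frac a2+12a^2P^2\le e^a .$$
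Let $T_j$ be the total local time of the first $j$ generations, with $T_0=0$. By the branching property and induction, $\mathbb Ee^{bT_j}\le\mathbb Ee^{bC+aB}\le e^a$ for all $j$ and $t$. Letting $j\to\infty$ shows that the time of Draw$(\infty)$ is $(1/b)$-light.

The time of Algorithm 3 after the warm start is then $\kappa^{O(1)}$-light. The time of the warm start itself is $O(Nn_0\kappa^2)$-light, and more precisely it is bounded by a sum of $Nn_0$ independent $O(\kappa^2)$-light terms. By Chernoff's bound, each of these two times exceeds $\kappa^{O(1)}\log(1/\varepsilon)$ with probability at most $\varepsilon/3$.

Stop the algorithm at the sum of the two deadlines, and return any point if it has not finished. This changes the output with probability at most $\varepsilon$. The unstopped algorithm is exact by Theorem 1. ∎

### D.3 Proof of Theorem 4

For $\int h\,d\pi$, average $h$ over $\lceil\varepsilon^{-2}\rceil$ exact pairs.

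For the other quantities, let $J$ be the index of the first success in independent trials with success probability $p\ge1/\kappa$. Put $H=\sum_{1\le i<J}1/i$. Then
$$\mathbb EH=\sum_{i\ge1}\frac{(1-p)^i}i=-\log p,\qquad \mathbb EH^2\le\mathbb E(1+\log J)^2\le(1+\log\kappa)^2,$$
where the last step uses the concavity of $(1+\log x)^2$ on $[1,\infty)$.

A trial with $p=K\beta_\star(x)$ draws $Y\sim\beta_\star$ and succeeds with probability $K(x,Y)$. Trials with $p=K\alpha_\star(y)$ and $p=Z$ are analogous, with $\alpha_\star$ sampled by scanning a list from $\beta_\star$. In each case, $H$ takes $O(\kappa^2)$ calls to Draw$(\infty)$ on average, hence expected time $O(\kappa^{19})$.

The three resulting variables $\eta H$ are unbiased for $f(x)$, $g(y)$ and $-\eta\log Z$. Their second moments are $O((\Delta+\eta)^2)$. Drawing $x\sim\mu$ and $y\sim\nu$ and combining them as in (1) gives an unbiased estimator of $\mathrm{OT}$. It remains to average $O(1+(\Delta+\eta)^2/\varepsilon^2)$ copies. These are independent because their conditional law does not depend on the warm start. ∎

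## E Proof of Theorem 5

Let $c(x,y)=\Delta(x-y)^2$ on $\{0,1\}^2$, let $\nu$ be uniform, and let $\mu(1)=\frac12+z$ with $|z|\le\frac12$. Write $w=\pi_{10}+\pi_{01}$. The marginal constraints give
$$\pi_{10}=\frac{w+z}2,\qquad\pi_{01}=\frac{w-z}2,\qquad\pi_{11}=\frac{1-w+z}2,\qquad\pi_{00}=\frac{1-w-z}2 .$$
The product form of $\pi$ gives $\pi_{00}\pi_{11}=\kappa^2\pi_{01}\pi_{10}$. Solving for $w$,
$$w(z)=\sqrt{z^2+a^2}-\frac a\kappa,\qquad a=\frac{\kappa}{\kappa^2-1}.$$
In particular, $w(0)=1/(\kappa+1)$ and $w'(0)=0$.

Suppose that an algorithm uses $\bar n$ draws from $\mu$ in expectation when $z=0$, and let $\mathsf P_z$ be its output law. The chain rule and data processing give
$$\mathrm{KL}(\mathsf P_0\|\mathsf P_z)\le\bar n\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+z)\big)=\bar n\,\big(2z^2+O(z^4)\big). \tag{7}$$

**Part 1.** The two off-diagonal cells contribute $1/w(0)=\kappa+1$ to the Fisher information of $\pi$ at $z=0$. For an exact sampler, the left side of (7) is therefore at least $(\kappa+1)z^2/2-o(z^2)$. Letting $z\to0$ gives $\bar n\ge(\kappa+1)/4$.

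**Part 2.** With at most $n$ draws, the probability of returning an off-diagonal pair is a polynomial in $z$ of degree at most $n$. It is within $\varepsilon$ of $w$ on $[-\frac12,\frac12]$.

Put $z=\frac12\cos\phi$, and define $\rho\in(0,1)$ by $\rho^{-1/2}-\rho^{1/2}=4a$. Then $\log(1/\rho)\le4a\le6/\kappa$ and
$$\sqrt{z^2+a^2}=\frac{(1+\rho e^{2i\phi})^{1/2}(1+\rho e^{-2i\phi})^{1/2}}{4\sqrt\rho}.$$
Let $e_l=\big|\binom{1/2}{l}\big|$. These numbers decrease and satisfy
$$\sum_{l\ge1}e_l=1,\qquad e_j-e_{j+1}=\frac{3e_j}{2(j+1)}=\Omega(j^{-5/2}).$$
Expanding both square roots, the Fourier coefficient of $w$ at frequency $2j$, for $j\ge1$, has modulus
$$\frac{\rho^j}{4\sqrt\rho}\Big(e_j-\sum_{l\ge1}e_le_{l+j}\rho^{2l}\Big)\ge\frac{\rho^j}4(e_j-e_{j+1}).$$

For $j=\lfloor n/2\rfloor+1$, the corresponding coefficient of the polynomial vanishes, so this modulus is at most $\varepsilon$. Taking logarithms and using $\log j\le\log\kappa+j/\kappa$,
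$$\log(1/\varepsilon)\le9j/\kappa+\tfrac52\log\kappa+O(1).$$
For $\varepsilon\le\varepsilon_0\kappa^{-5}$ with $\varepsilon_0$ small enough, this gives $n=\Omega(\kappa\log(1/\varepsilon))$.

**Part 3.** Suppose that the target differs by at least $4\varepsilon$ between the instances $0$ and $z$. An estimator with mean squared error $\varepsilon^2$ then distinguishes them with error probability at most $1/4$, so (7) forces $\bar n=\Omega(1/z^2)$.

We have $g(1)-g(0)=\eta\log\big(\pi_{11}/(\kappa\pi_{10})\big)$, whose derivative at $z=0$ is $-\eta(\kappa-1/\kappa)$. For small $\varepsilon$, we may therefore take $z=O(\varepsilon/(\eta\kappa))$.

For the value, use instead the cost $c(x,y)=\Delta x$. Then $\mathrm{OT}=\Delta(\frac12+z)$, and we may take $z=4\varepsilon/\Delta$. ∎
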